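# Almost Sure Convergence and Divergence of Information Geometric Optimization with Isotropic Gaussian Distribution Under Finite Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the long-run behavior of the finite-sample information geometric optimization (IGO) algorithm with isotropic Gaussian distributions and utility $-f$ on convex quadratic functions. Uchida, Shirakawa and Akimoto characterized the learning rates for which the squared distance to the optimum and the variance can shrink by the same expected factor in one step. We show that their condition is neither sufficient nor necessary for convergence, and we replace it by almost sure results valid from every initial state.

On the sphere function, under their scaling of the learning rates, the outcome depends on the sample size $n$ and the dimension $d$. For $n\ll d$, an explicit sharp threshold inside their region separates geometric convergence, at the rate and stable ratio they predicted, from geometric divergence. For $d\ll n\ll d^3$, the algorithm diverges faster than geometrically. For $n\gg d^3$, it converges on a region larger than theirs. We also prove geometric convergence for every dimension, sample size and Hessian when the learning rates are suitably small.

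**Keywords:** Natural Gradient, Finite Samples, Almost Sure Convergence, Metastability, Information Geometric Optimization

## 1 INTRODUCTION

Information geometric optimization (IGO) [16] minimizes a black-box function by moving a sampling distribution along a Monte Carlo estimate of a natural gradient. The user must choose the sample size and the learning rates. This paper asks which choices make the stochastic algorithm converge.

Much of the theory of Gaussian IGO removes the sampling noise. It studies either the continuous-time flow [5, 10] or the discrete iteration with infinitely many samples [1, 14].

Finite-sample convergence theorems exist for rank-based evolution strategies [2, 3, 4, 9, 17]. Most of them analyze the Markov chain formed by the mean divided by the step-size. The rate is then an integral against an unknown stationary law, and its sign needs a separate argument. Gissler [9] recently gave such an argument on quadratic functions, for a small learning rate and large damping. These results rely on bounded weights. They do not cover the utility $-f$, whose relative noise is unbounded. Han and Yang [12] observe related instabilities for REINFORCE and leave their formal characterization open.

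The closest work is that of Uchida, Shirakawa and Akimoto [18], extended to convex quadratic functions in [19]. Write the learning rates of the mean $m$ and the variance $\beta$ as $c_m=a\bar c$ and $c_\beta=b\bar c$, where
$$\bar c=\frac{2n}{d^2+4d+2+d\sqrt{(d+2)(d+4)}+2n}.\tag{1}$$
Theorem 4.1 of [18] concerns one step on the sphere function. It states that some value of $|m|^2/\beta$ gives $|m|^2$ and $\beta$ the same expected decrease factor $1-c_\beta$ if and only if
$$a^2\le 2a-b.\tag{2}$$
It also computes the two such values, $R_{\rm small}\le R_{\rm large}$. The long-run stability of $R_{\rm small}$ is supported there by a heuristic argument and by simulation.

We prove statements about whole trajectories. On the sphere function, for fixed $a,b>0$, they give the following picture. Here $\kappa<1$ is the explicit function (16), and $\gamma$ is the explicit constant (6).

| Sample size | Almost sure behavior from every initial state |
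|---|---|
| $n/d\to0$ | If $a^2<(2a-b)\,\kappa\big(b^2/(2a^2)\big)$, geometric convergence with the rate and ratio predicted in [18]. If the reverse strict inequality holds, geometric divergence (Theorem 4.3). |
| $n/d\to\infty$ and $n/d^3\to0$ | For all $a,b$, divergence like $\exp(\gamma t^2/2+o(t^2))$ (Theorem 3.4). |
| $n/d^3\to\infty$ | For all $a,b<2$, geometric convergence (Theorem 3.4). |

All the theorems are proved for convex quadratic functions. We also give a stability criterion for arbitrary fixed parameters (Theorem 3.2) and convergence for small learning rates (Theorem 3.5). Proposition 4.4 shows that the strict form of (2) guarantees the predicted behavior for exponentially many steps when $n\ll d$.

The normalized chain is taken from [3, 4]. Anti-concentration of Gaussian polynomials was used for evolution strategies in [9]. Comparing the depths of two potential wells is the idea of Freidlin and Wentzell [8], and exponential test functions are standard in drift analysis [11].

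Section 2 defines the algorithm. Section 3 proves the stability criterion and treats large samples and small learning rates. Section 4 proves the sharp threshold, and Section 5 evaluates two examples. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2 INFORMATION GEOMETRIC OPTIMIZATION

Let $f(x)=x^\top Ax$, with $A$ symmetric positive definite. Rescaling $A$ only rescales the learning rates, so we assume $\operatorname{Tr}A=d$. The sphere function is $A=I$.

At iteration $t$, the algorithm draws $x_i=m_t+\sqrt{\beta_t}\,\xi_i$ for $i\le n$, with independent $\xi_i\sim\mathcal N(0,I)$. It then takes a natural gradient step with utility $-f$ and learning rates $c_m/(2\beta_t)$ and $c_\beta/(2\beta_t)$. Put $z=m_t/\sqrt{\beta_t}$ and $w_i=|\xi_i|^2/d-1$, and let
$$N=z-\frac{c_m}{2n}\sum_{i}f(z+\xi_i)\xi_i,\qquad D=1-\frac{c_\beta}{2n}\sum_i f(z+\xi_i)w_i.\tag{3}$$
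The update is
$$m_{t+1}=\sqrt{\beta_t}\,N,\qquad \beta_{t+1}=\beta_t|D|.\tag{4}$$
The absolute value is the rule used in [18, Eq. (70)] to keep the variance positive.

A superscript $+$ denotes the value after one step. The vector $z$ is a Markov chain with $z^+=N/\sqrt{|D|}$. We call $R=f(z)=f(m)/\beta$ the *ratio*. We also use
$$Q=\frac{f(m^+)}{f(m)}=|D|\frac{R^+}{R},\qquad T=\frac{f(m^+)+d\beta^+}{f(m)+d\beta}=|D|\frac{d+R^+}{d+R}.\tag{5}$$

For one-step quantities, $\mathbb E$, $\Pr$ and the $L^j$ norm $\|\cdot\|_j$ are conditional on the current state. The Euclidean norm is $|\cdot|$. Positive constants $c,C$ may change from line to line.

## 3 CONVERGENCE ANALYSIS

### 3.1 Logarithms of Gaussian Polynomials

Both $D$ and $f(N)$ are polynomials of degree at most six in the samples. The next lemma controls their logarithms.

**Lemma 3.1.** *Let $P\not\equiv0$ be a polynomial of degree at most six in independent standard Gaussian variables. The following hold with constants independent of $P$ and of the number of variables.*

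*(a) $\|P\|_j\le C_j\|P\|_1$ for each $j\ge1$.*

*(b) $\mathbb E\exp\big(\tfrac17\big|\ln(|P|/\|P\|_2)\big|\big)\le C$. In particular, $\mathbb E\ln|P|=\ln\|P\|_2+O(1)$ and $\operatorname{Var}\ln|P|\le C$.*

*(c) If $\mathbb EP\ne0$ and $v=\operatorname{Var}P/(\mathbb EP)^2$, then*
$$\big|\mathbb E\ln|P|-\ln|\mathbb EP|\big|\le C\ln(1+v),\qquad \operatorname{Var}\ln|P|\le Cv.$$

*Proof.* Part (a) is the equivalence of moments of Gaussian polynomials [13, Ch. 5]. The Carbery–Wright inequality [6, Thm. 8] gives $\Pr(|P|\le x\|P\|_2)\le Cx^{1/6}$. Together with Chebyshev's inequality, this proves (b).

For (c), write $P/\mathbb EP=1+y$ and $L=1+\max(0,-\ln|1+y|)$. Since $\|1+y\|_2\ge1$, part (b) gives $\|L\|_4\le C$. Pointwise,
$$\big|\ln|1+y|-y\big|\le Cy^2L,\qquad \big|\ln|1+y|\big|\le C|y|L.$$
By Hölder's inequality and (a), both quantities in (c) are at most $Cv$. For $v\ge1$, the logarithmic bound follows from (b). □

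### 3.2 Stability of the Normalized Chain

Let $\bar\xi$ and $\bar w$ be the averages of the $\xi_i$ and the $w_i$. Define
$$\Theta=\ln\frac{c_m^2f(\bar\xi)}{2c_\beta|\bar w|},\qquad\gamma=\mathbb E\Theta.\tag{6}$$

**Theorem 3.2.** *Fix any $A,d,n$, any $c_m,c_\beta>0$ and any initial state.*

*(a) If $\gamma>0$, then almost surely $t^{-1}\ln R_t\to\gamma$, and both $t^{-2}\ln\beta_t$ and $t^{-2}\ln f(m_t)$ tend to $\gamma/2$.*

*(b) If $\gamma<0$, then $z_t$ is positive Harris recurrent with a unique stationary law $\pi$. Almost surely, both $t^{-1}\ln\beta_t$ and $t^{-1}\ln f(m_t)$ tend to*
$$\Lambda=\pi(\mathbb E\ln|D|)=\pi(\mathbb E\ln Q)=\pi(\mathbb E\ln T).\tag{7}$$

*(c) Suppose that (4) is modified so that $\beta_{t+1}$ is chosen in $(0,\beta_t]$ whenever $D\le0$, by any rule that does not use future samples. Then $t^{-1}\ln f(m_t)\to+\infty$ almost surely, whatever the value of $\gamma$.*

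*Proof.* Constants in this proof may depend on all the parameters.

*Large ratios.* As $R\to\infty$, we have $N/R\to-c_m\bar\xi/2$ and $D/R\to-c_\beta\bar w/2$ coefficientwise, uniformly in the direction of $z$. The top-degree terms of $D$ and $f(N)$ are nonzero and independent of $z$. By continuity,
$$\|D\|_2\asymp1+R,\qquad\|f(N)\|_2\asymp(1+R)^2.\tag{8}$$
Also $\ln(R^+/R)\to\Theta$ almost surely. By Lemma 3.1(b) and Cauchy–Schwarz, $\mathbb E\exp(|\ln(R^+/R)|/14)$ is bounded on $\{R\ge1\}$. Hence
$$\mathbb E\ln(R^+/R)\to\gamma,\qquad \mathbb E(R^+/R)^s\to\mathbb Ee^{s\Theta}\quad(|s|<1/14).$$

*Parts (a) and (c).* In case (a), $\mathbb Ee^{-s\Theta}<1$ for small $s>0$. In case (c),
$$\mathbb E(R/R^+)^s\le\mathbb E[(|D|/Q)^s1_{D>0}]+\mathbb EQ^{-s}\to\mathbb E[e^{-s\Theta}1_{\bar w<0}],$$
which is again less than one for small $s>0$. In both cases $\min\{1,(K/R_t)^s\}$ is therefore a supermartingale for large $K$, and it converges almost surely.

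If all the $\xi_i$ lie near one vector of large length $k$, then $f(N)\asymp k^6$ and $|D|\asymp k^4$, uniformly for bounded $z$. Thus, for every $M$, $\Pr(R^+>M)$ is bounded below on $\{R\le M\}$. It follows that $\limsup R_t=\infty$. The supermartingale then has limit zero, so $R_t\to\infty$.

The increments of $\ln f(m_t)$ have bounded conditional variance and conditional mean $\ln R_t+O(1)$. The martingale strong law now proves (c). In case (a), the same description holds for $\ln\beta_t$. The increments of $\ln R_t$ have bounded conditional variance and conditional mean $\gamma+o(1)$. This proves (a).

*Part (b).* For small $s>0$, the limits above, (8) and Lemma 3.1(b) give $\vartheta<1$ such that
$$\mathbb E(R^+)^s\le\vartheta R^s+C,\qquad\mathbb E(R^+)^{-s}\le C.\tag{9}$$

We next show that compact sets are small. At $z=0$ and $\xi_2=\dots=\xi_n=0$, the derivative of $z^+$ with respect to $\xi_1$ is
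$$-\frac{c_m}{2n}\big(f(\xi_1)I+2\xi_1\xi_1^\top A\big)+O(|\xi_1|^4).$$
The matrix in parentheses has eigenvalues in $\{f(\xi_1),3f(\xi_1)\}$, so the derivative is invertible for small $\xi_1\ne0$. By the inverse function theorem with parameters, there is a neighborhood $\mathcal O$ of $0$ from which the law of $z^+$ dominates a fixed multiple of Lebesgue measure on a fixed ball.

When all samples are zero, $R^+=R/(1+c_\beta R/2)$. By continuity, from any compact set the chain lies in $\mathcal O$ after a fixed number of steps with probability bounded below. So the chain is irreducible and compact sets are small.

For such a chain, the drift inequality in (9) implies positive Harris recurrence. It also implies the strong law for $\pi$-integrable functions from every initial state [15, Thms. 11.3.4 and 17.1.7]. For any finite function $W\ge0$ and any $\vartheta<1$,
$$\mathbb EW^+\le\vartheta W+K\quad\Longrightarrow\quad\pi(W)\le K/(1-\vartheta).\tag{10}$$
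Indeed, $\pi(\min\{W,M\})\le\pi(\min\{\vartheta^tW+K/(1-\vartheta),M\})$. Let $t\to\infty$ and then $M\to\infty$.

By (9) and (10), $\ln R$ is $\pi$-integrable, so (5) gives the equalities in (7). The strong laws for the chain and for martingales give $t^{-1}\ln\beta_t\to\Lambda$. Finally, (9) bounds the expectations of $R_t^{\pm s}$ uniformly for $t\ge1$. Hence $t^{-1}\ln R_t\to0$ by Borel–Cantelli. □

When $\gamma<0$, it remains to find the sign of $\Lambda$. A negative value means geometric convergence, and a positive value means geometric divergence.

### 3.3 A Bounded Coordinate for the Ratio

From now on we fix $a,b>0$ and $0<\lambda_-\le1\le\lambda_+$. We consider sequences of instances with the spectrum of $A$ in $[\lambda_-,\lambda_+]$, $c_m=a\bar c$, $c_\beta=b\bar c$ and $0<\bar c\le1$. Asymptotic statements refer to this sequence, and inequalities are asserted for all sufficiently late instances. Constants do not depend on the instance or on $z$.

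Put
$$\tau=\bar c\sqrt{d/n},\qquad h=d\tau^2,\qquad\zeta=d\tau=h/\tau.$$
We have $\mathbb Ef(\bar\xi)=d/n$ and $\mathbb E\bar w^2=2/(nd)$. Lemma 3.1 therefore gives
$$\gamma=\ln\zeta+O(1).\tag{11}$$
In particular, $\pi$ and $\Lambda$ eventually exist if $\zeta\to0$.

We work with $u=d/(d+R)\in(0,1]$, the share of the expected objective value that is due to the variance. Let $e=A^{1/2}z/\sqrt R$, or any unit vector if $z=0$. Define
$$\phi_i=\big|\sqrt{1-u}\,e+\sqrt{u/d}\,A^{1/2}\xi_i\big|^2,\qquad V=\frac{a\tau}{2\sqrt n}\sum_i\phi_iA^{1/2}\xi_i.$$
Since $\phi_i=uf(z+\xi_i)/d$, substitution in (3) gives
$$X:=uD=u-\frac{b\tau}2\sqrt{\frac dn}\sum_i\phi_iw_i,\qquad Y:=\frac{uf(N)}d=\Big|\sqrt{1-u}\,e-\frac V{\sqrt u}\Big|^2.$$
In these terms, $T=|X|+Y$, $Q=Y/(1-u)$ and $u^+=|X|/T$.

The norms $\|\phi_i\|_j$ are bounded, and $\mathbb E[\phi_i\mid w_i]=1+uw_i$. By independence of the samples,
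$$\begin{aligned}\mathbb EX&=(1-c_\beta)u,& b^2\tau^2/2&\le\operatorname{Var}X\le C\tau^2,\\ \mathbb EV&=c_m\sqrt{u(1-u)}\,Ae,&\mathbb E|V-\mathbb EV|^2&\le Ch.\end{aligned}\tag{12}$$
The lower bound on the variance follows from Cauchy–Schwarz and $\operatorname{Cov}(\phi_iw_i,w_i)=\mathbb Ew_i^2+u\mathbb Ew_i^3\ge2/d$.

**Lemma 3.3.** *Suppose $\zeta\to0$, and let $p=1/28$.*

*(a) $\pi((\tau/u)^p)\le C$.*

*(b) If $h\le\ell=o(\tau)$, then $\pi(u<\ell)\le o(1)\int_{u\ge\ell}\Pr(u^+<\ell)^{1/2}\,d\pi$.*

*(c) If $|1-c_\beta|\ge c$, then for every $\ell>0$,*
$$\big|\Lambda-\ln|1-c_\beta|\big|\le C\tau^2/\ell^2+C\pi(u<\ell)^{1/2}.$$

*Proof.* We have $1/u^+=1+Y/|X|$, $\mathbb EY\le C(1+h/u)$ and $\|X\|_2\ge c\tau$. Since $4p=1/7$, Cauchy–Schwarz and Lemma 3.1(b) give
$$\|(\tau/u^+)^p\|_2\le C\big(1+(h/u)^p\big)=C+C\zeta^p(\tau/u)^p.$$
Part (a) follows from (10).

For $W=(\ell/u)^p1_{u<\ell}$, the same estimate and Cauchy–Schwarz give
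$$\mathbb EW^+\le C(\ell/\tau)^p\big(W+1_{u\ge\ell}\Pr(u^+<\ell)^{1/2}\big).$$
Integrate against $\pi$ and absorb $\pi(W)$, which is finite by (a). Since $W\ge1_{u<\ell}$, this proves (b).

By Lemma 3.1(c) and (12), the left side of (c) is at most $C\pi(\ln(1+\tau^2/u^2))$. Split this integral at $u=\ell$, and use Cauchy–Schwarz and (a) on $\{u<\ell\}$. □

### 3.4 Large Sample Sizes

**Theorem 3.4.** *Let $\bar c$ be given by (1), and put $q=\max_\pm(1-a\lambda_\pm)^2$.*

*(a) If $n/d\to\infty$ and $n/d^3\to0$, then $\gamma\to+\infty$, so Theorem 3.2(a) applies.*

*(b) If $n/d^3\to\infty$, then $\gamma\to-\infty$ and $\limsup\Lambda\le\ln\max\{q,|1-b|\}$. If moreover $q<|1-b|$, then $\Lambda\to\ln|1-b|$.*

*Proof.* By (1), $\zeta\asymp\min\{\sqrt{n/d},\sqrt{d^3/n}\}$. The claims about $\gamma$ follow from (11).

In case (b), $\bar c\to1$ and $\tau\le\zeta\to0$. For any $q_1>\max\{q,|1-b|\}$, equation (12) gives
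$$\mathbb ET\le u|1-c_\beta|+C\tau+(1-u)|(I-c_mA)e|^2+Ch/u\le q_1+Ch/u.$$
Hence $\mathbb E\ln T\le\ln q_1+C(h/u)^p$. Lemma 3.3(a) then gives $\Lambda\le\ln q_1+C\zeta^p$, which proves the upper bound.

Now let $q<q_2<|1-b|$, and put $g=\exp(-ku^2/\tau^2)$ with a small constant $k>0$. Consider states with $u/\tau\to x\in(0,\infty)$. Then $u\to0$ and $h/u\to0$, so $T\le q_2$ with probability tending to one.

The summands of $X$ have bounded standardized fourth moments by Lemma 3.1(a), and $n\to\infty$. Along subsequences, $X/\tau$ therefore converges in law to $\mathcal N((1-b)x,\sigma^2)$ with $b^2/2\le\sigma^2\le C$. With $v=1+2k\sigma^2/q_2^2$, a Gaussian integral gives
$$\limsup\mathbb Eg^+\le v^{-1/2}\exp\Big(-\frac{k(1-b)^2x^2}{q_2^2v}\Big).$$
Choose $k$ so that $v\le(1-b)^2/q_2^2$ for all such $\sigma$. The bound is then at most $\vartheta e^{-kx^2}$ for a fixed $\vartheta<1$.

If instead $u/\tau\to\infty$, then $|X|/\tau\to\infty$ in probability while $T$ stays tight, so $\mathbb Eg^+\to0$. Thus, for each $\delta>0$, we have $\mathbb Eg^+\le\vartheta g+o(1)$ uniformly on $\{u\ge\delta\tau\}$.

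Stationarity and Lemma 3.3(a) give $(1-\vartheta)\pi(g)\le C\delta^p+o(1)$, and so $\pi(g)\to0$. Hence $\pi(u<K\tau)\to0$ for every $K$. Apply Lemma 3.3(c) with $\ell=K\tau$, and let $K\to\infty$. □

On the sphere function, part (b) gives convergence for all $a,b<2$, so (2) is not necessary. Under the strict form of (2), the limiting rate is $\ln(1-b)$. The dimension may stay fixed in part (b).

### 3.5 Small Learning Rates

**Theorem 3.5.** *Fix any $A,d,n$, and suppose $b<2a\lambda_-$. As $\bar c\to0$, we have $\gamma\to-\infty$ and $\Lambda=\ln(1-c_\beta)+O(\bar c^{4/3})$. In particular, for small $\bar c$ the algorithm converges geometrically almost surely.*

*Proof.* Here constants may depend on $d$ and $n$, so $\tau\asymp\zeta\asymp\bar c$ and $h\asymp\tau^2$. The claim about $\gamma$ follows from (11). Put
$$y=\frac u{1-u},\qquad\ell=\tau^{3/2},\qquad g=(M\tau+y^2)^{-6},$$
where $M\ge1$ is a constant to be chosen.

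First let $\ell\le u\le1/2$, and put $x=yD-y$ and $k=1-Q$. By (12) and Lemma 3.1(a),
$$\mathbb Ex=-c_\beta y,\quad\|x\|_j\asymp\tau,\quad\mathbb Ek\ge2c_m\lambda_--C\tau^2/y,\quad\|k\|_j\le C_j\tau/\sqrt y.$$
Since $y^+=|y+x|/Q$ and $Q^{-2}\ge1+2k$,
$$(y^+)^2-y^2\ge\Pi:=2yx+x^2+2y^2k+4yxk+2x^2k.$$
The preceding estimates give $\|\Pi\|_j\le C_j(\tau y+\tau^2)$ and
$$\mathbb E\Pi\ge(4c_m\lambda_--2c_\beta)y^2+c\tau^2-C\tau^2\sqrt y-C\tau^3/\sqrt y\ge c(\tau y^2+\tau^2).$$
The last step uses $y\ge\ell$ and $\sqrt y\le\varepsilon+C_\varepsilon y^2$.

For $\delta=\Pi/(M\tau+y^2)$ we obtain, with constants independent of $M$,
$$\mathbb E\delta\ge c\tau/M,\qquad\mathbb E\delta^2\le(C/M)\mathbb E\delta,\qquad\|\delta\|_j\le C_j\sqrt\tau.$$
Pointwise, $g^+\le g(1-6\delta+C\delta^2)+\tau^{-6}1_{\delta<-1/2}$. Fixing $M$ large therefore gives
$$\mathbb Eg^+\le(1-c\tau)g+C.\tag{13}$$

For $u\ge\sqrt\tau$, both $D-1$ and $T-1$ are $O(\sqrt\tau)$ in every $L^j$. Hence $\Pr(u^+<u/4)=O(\tau^j)$ for every $j$. This extends (13) to $u\ge1/2$. With $J=\int_{u\ge\ell}g\,d\pi$, it also gives, by Lemma 3.3(b),
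$$\pi(u<\ell)\le\pi(\ell\le u\le\sqrt\tau)+C\tau^6\le C\tau^6(J+1).$$

For $u<\ell$, we simply use $g^+\le(M\tau)^{-6}\le g+C\tau^{-4}$. Stationarity now yields $c\tau J\le C+C\tau^2(J+1)$, so $J\le C/\tau$. Since $g\ge c\tau^{-4}$ on $\{u<\tau^{1/3}\}$, we obtain $\pi(u<\tau^{1/3})\le C\tau^3$. Lemma 3.3(c), with threshold $\tau^{1/3}$, completes the proof. □

## 4 STABLE VALUE OF THE RATIO

Throughout this section, $\bar c$ is given by (1) and $n/d\to0$. This includes every fixed sample size. Then
$$h\sim\bar c\sim n/d^2,\qquad\zeta\to0,\qquad dh=\zeta^2\to0,\qquad\tau\ge cd^{-3/2}.$$

Let $r=e^\top Ae\in[\lambda_-,\lambda_+]$ and $\Delta=u^+-u$. Then $\Delta=Z/T$, where
$$\begin{aligned}Z&=(1-u)(|X|-u)+2\sqrt{u(1-u)}\,e^\top V-|V|^2,\\ T&=1+(|X|-u)-2\sqrt{(1-u)/u}\,e^\top V+|V|^2/u.\end{aligned}$$

Let $X^0$ and $V^0$ be obtained from $X-u$ and $V$ by replacing each $\phi_i$ by $1$. Then $X^0$ is a multiple of a centered chi-square variable with $nd$ degrees of freedom, and its variance is $b^2\tau^2/2$. Also $V^0\sim\mathcal N(0,a^2\tau^2A/4)$. The two are uncorrelated by symmetry.

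Since $\|\phi_i-1\|_j\le C_j/\sqrt d$, independence and Lemma 3.1(a) give
$$\begin{aligned}\|X-\mathbb EX-X^0\|_j+\|e^\top(V-\mathbb EV-V^0)\|_j&\le C_j\tau/\sqrt d,\\ \big\||V|^2-a^2h/4\big\|_j&\le C_jh/\sqrt d.\end{aligned}\tag{14}$$
For the second line, note that $\mathbb E|V-V^0|^2\le C\tau^2$, and that $|V^0|^2$ has mean $a^2h/4$ and standard deviation $O(h/\sqrt d)$.

We first show that $u$ moves in small steps, even when the ratio is very large.

**Lemma 4.1.** *For every fixed $L>0$, uniformly in $z$, we have $\|\Delta\|_6\le C\tau$ and $\mathbb Ee^{Ld|\Delta|}\le C_L$.*

*Proof.* Let $\Xi$ be the matrix with columns $\xi_i$. Its operator norm exceeds $\sqrt d+\sqrt n+x$ with probability at most $e^{-x^2/2}$ [7, Thm. II.13]. So for some $K=K(L)$, the convex set $\mathcal G=\{\|\Xi\|_{\rm op}\le K\sqrt d\}$ has probability at least $1-e^{-(L+1)d}$.

On $\mathcal G$, the functions $\phi_i$ and $w_i$ are bounded, their gradients are $O(d^{-1/2})$, and $|\phi_i-1|\le C\sqrt u$. Consequently, on $\mathcal G$,
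$$|X-u|\le Cn/d,\qquad|V|\le C\sqrt h,\qquad|V-V^0|\le C\sqrt{uh}.$$
The gradients of $X$ and $e^\top V$ in each $\xi_i$ are $O(\tau/\sqrt n)$ there. Hence $F=|X-u|+|e^\top V|$ is $C\tau$-Lipschitz on $\mathcal G$.

Next we bound $T$ from below on $\mathcal G$. If $u\ge1/2$, then $T\ge|X|\ge1/4$. If $u<1/2$ and $T\le\varepsilon^2$, then
$$\big|\sqrt{1-u}\,e-V^0/\sqrt u\big|\le\varepsilon+C\sqrt h\le2\varepsilon.$$
In that case the isotropic vector $\sum_i\xi_i$ makes an angle at most $C\varepsilon$ with $A^{-1/2}e$. This has probability at most $(C\varepsilon)^{d-1}$, which is below $e^{-(L+1)d}$ for a small fixed $\varepsilon$.

Thus $|\Delta|\le C(F+h)$ outside an event of probability at most $2e^{-(L+1)d}$ that contains the complement of $\mathcal G$. Since $|\Delta|\le1$, this event is negligible for both claims.

Extend $F$ from $\mathcal G$ to a $C\tau$-Lipschitz function $\tilde F$ on all matrices. Its median is $O(\tau)$ by (12) and (14). Gaussian concentration gives $\Pr(\tilde F>C\tau(1+x))\le e^{-x^2/2}$. Both claims follow, because $h\le\tau$ and $d\tau\to0$. □

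The limiting drift and variance of $u$ are described by
$$B(u,r)=(2ar-b)u(1-u)-\frac{a^2}4,\qquad S(u,r)=a^2ru(1-u)+\frac{b^2}2(1-u)^2.$$
Define $H(z,\nu)=h^{-1}\big(\mathbb E\Delta+\tfrac12d\nu\,\mathbb E\Delta^2\big)$.

**Lemma 4.2.** *(a) The following hold uniformly for bounded $\nu$ and for $z$ in the indicated sets:*

- *$H\ge-C$ on $\{u<h\}$;*
- *$H\ge B+\nu S/2-o(1)$ on $\{u\ge h\}$;*
- *$H=B+\nu S/2+o(1)$ on $\{u\ge\delta\}$, for each fixed $\delta>0$.*

*(b) Fix a smooth function $\chi$ and a function $\psi$ with Lipschitz derivative on $[0,1]$. If $g'=\chi e^{d\psi}$, then uniformly in $z$,*
$$\mathbb Eg(u^+)-g(u)=he^{d\psi(u)}\big[\chi(u)H(z,\psi'(u))+o(1)\big].\tag{15}$$

*Proof.* (a) The first claim follows from $\Delta\ge-u$ and Lemma 4.1. For the others, it suffices to consider sequences of states along which $u/\tau$ converges in $[0,\infty]$.

Suppose $u/\tau\to\infty$. Since $\Delta-Z=\Delta(1-T)$,
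$$\|\Delta-Z\|_2\le C\tau\Big(\frac\tau{\sqrt u}+\frac hu\Big)=Ch\Big(\frac1{d\sqrt u}+\frac\tau u\Big)=o(h).$$
Also $0\le|X|-X\le(X-u)^2/u$. This difference is $o(\tau)$ in $L^2$, and it is $o(h)$ when $u\ge\delta$. If $|X|$ is replaced by $X$ in $Z$, then (12) and (14) give mean $h(B+o(1))$ and second moment $\tau^2(S+o(1))$. Both claims follow in this case.

Now suppose $u\ge h$ and $u/\tau\to x<\infty$. By (14), $X/\tau$ converges in law to $x+bG/\sqrt2$, with $G$ standard normal. Moreover, $T-1-a^2h/(4u)\to0$ in probability.

If $x>0$, then $h/u\to0$, and Fatou's lemma gives
$$\liminf\mathbb Eu^+/\tau\ge\mathbb E|x+bG/\sqrt2|>x.$$
If $x=0$, it gives $\liminf\mathbb Eu^+/\tau\ge\mathbb E|bG/\sqrt2|/(1+a^2/4)>0$. In both cases $\mathbb E\Delta/h\to+\infty$, and so $H\to+\infty$.

(b) We have $g''=(\chi'+d\chi\psi')e^{d\psi}$, and $|g'''|\le Cd^2e^{d\psi}$ almost everywhere. In the second-order Taylor expansion, the term containing $\chi'$ is $O(h/d)e^{d\psi(u)}$. With $L\ge\sup|\psi'|$, Lemma 4.1 and Cauchy–Schwarz bound the remainder by
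$$Cd^2e^{d\psi(u)}\,\mathbb E\big[|\Delta|^3e^{Ld|\Delta|}\big]\le Cd^2\tau^3e^{d\psi(u)}=Ch\zeta e^{d\psi(u)}.\qquad\square$$

We can now state the threshold. For $\theta>0$, let
$$\kappa(\theta)=\max_{0<x<1}\ \frac{\displaystyle\int_0^x\frac{4y\,dy}{y+\theta(1-y)}}{\displaystyle\ln\Big(1+\frac{x}{\theta(1-x)}\Big)}.\tag{16}$$
The quotient is the average of $4y(1-y)$ over $[0,x]$ with weight $[(1-y)(y+\theta(1-y))]^{-1}$. It tends to zero at both ends, so the maximum exists and $0<\kappa(\theta)<1$.

Put
$$\mathcal M(r)=(2ar-b)\,\kappa\Big(\frac{b^2}{2a^2r}\Big)-a^2.$$
When $a^2<2ar-b$, let $\rho(r)$ be the smaller root of $a^2(1+\rho)^2=4(2ar-b)\rho$. The larger root is $1/\rho(r)$. For $r=1$, these roots are the limits of $R_{\rm small}/d$ and $R_{\rm large}/d$ in [18].

**Theorem 4.3.** *Let $\bar c$ be given by (1), and let $n/d\to0$. Then eventually $\gamma<0$, and the following hold.*

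*(a) If $\mathcal M(\lambda_-)>0$, then*
$$\Lambda=(1+O(1/d))\ln(1-c_\beta)<0.$$
*Moreover, for each $\delta>0$ there is $c>0$ such that*
$$\pi\big(\rho(\lambda_+)-\delta\le R/d\le\rho(\lambda_-)+\delta\big)\ge1-e^{-cd}.$$

*(b) If $\mathcal M(\lambda_+)<0$, then $\Lambda/c_\beta\to+\infty$. Moreover, for each $K$ there is $c>0$ such that $\pi(R\le Kd)\le e^{-cd}$.*

*On the sphere function, the algorithm therefore converges geometrically almost surely if $\mathcal M(1)>0$, and diverges geometrically almost surely if $\mathcal M(1)<0$.*

*Proof.* The sign of $\gamma$ follows from (11).

*Step 1: the potential.* For $u<1$, put $\Phi_r(u)=\int_0^u2B(y,r)/S(y,r)\,dy$. With $\theta=b^2/(2a^2r)$,
$$\Phi_r'(u)=\frac{4(2ar-b)u(1-u)-a^2}{2a^2r(1-u)(u+\theta(1-u))}.$$
By (16), $\Phi_r$ takes a positive value if $\mathcal M(r)>0$, and it is negative on $(0,1)$ if $\mathcal M(r)<0$.

In the first case, $B(\cdot,r)$ has two zeros in $(0,1)$. The larger one, $1/(1+\rho(r))$, is the unique maximizer of $\Phi_r$. In the second case the unique maximizer is $0$.

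Finally, $\Phi_r'(u)$ is nondecreasing in $r$. Indeed, $B/S$ has the form $(2ax-k_1)/(a^2x+k_2)$, where $x=ru(1-u)$ and $k_1,k_2>0$ do not depend on $r$.

*Step 2: two test functions.* For the *lower tail*, needed only in (a), let $u_*$ maximize $\Phi_{\lambda_-}$. Put
$$\psi_0(u)=\big(\Phi_{\lambda_-}(u_*)-\Phi_{\lambda_-}(u)\big)1_{u\le u_*},\qquad\psi=\psi_0+\varepsilon u.$$
Then $\psi_0>0$ on $[0,u_*)$.

For the *upper tail*, needed in both parts, let $u^*$ maximize $\Phi_{\lambda_+}$. By Step 1, $u^*=1/(1+\rho(\lambda_+))$ in (a) and $u^*=0$ in (b). Put
$$\psi_0(u)=\int_{u^*}^{\max\{u,u^*\}}\min\{-\Phi_{\lambda_+}'(y),M\}\,dy,\qquad\psi=\psi_0-\varepsilon u.$$
Fix $M$ so large that the truncation acts only beyond all zeros of $\Phi_{\lambda_+}'$. Then $\psi_0>0$ on $(u^*,1]$.

For both tails, $\psi'$ is Lipschitz. We claim that for each fixed $\varepsilon>0$,
$$\pi(e^{d\psi_0})\le2e^{4\varepsilon d}.\tag{17}$$

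Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $\{\psi_0\le\varepsilon\}$ and to $1$ on $\{\psi_0\ge2\varepsilon\}$. Let $\tilde\pi$ be the probability measure proportional to $e^{d\psi}\pi$. Integrating (15) against $\pi$ gives
$$\int\chi(u)H(z,\psi'(u))\,d\tilde\pi\to0.\tag{18}$$
It suffices to deduce that $\tilde\pi(\chi)\to0$. Then at least half of $\pi(e^{d\psi})$ comes from $\{\psi_0<2\varepsilon\}$, so $\pi(e^{d\psi})\le2e^{3\varepsilon d}$, which implies (17).

*Step 3: the upper tail.* The support of $\chi$ is a compact subset of $(u^*,1]$. On it, for $u<1$,
$$B+\tfrac12S\psi'\le\tfrac12S\big(\Phi_r'-\Phi_{\lambda_+}'-\varepsilon\big)<0.$$
At $u=1$, the left side equals $-a^2/4$. By compactness and Lemma 4.2(a), $\chi H\le-c\chi$. So (18) gives $\tilde\pi(\chi)\to0$.

*Step 4: the lower tail.* On the support of $\chi$, we have $B+\frac12S\psi'\ge\varepsilon S/2\ge c$. By Lemma 4.2(a), $\chi H\ge c\chi-C1_{u<h}$. It remains to show that $\tilde\pi(u<h)\to0$.

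Take $L\ge\sup|\psi'|$. For $u\ge h$, Lemma 4.1 gives $\Pr(u^+<h)\le Ce^{-2Ld(u-h)}$. Since $dh\to0$, Lemma 3.3(b) yields $\pi(u<h)\le o(1)\pi(e^{-Ldu})$. As $\psi(0)-Lu\le\psi(u)$,
$$\int_{u<h}e^{d\psi}\,d\pi\le2e^{d\psi(0)}\pi(u<h)\le o(1)\,\pi(e^{d\psi}).$$
This proves (17) for both tails.

Since $\varepsilon$ is arbitrary, Markov's inequality shows that $\pi(u\ge u^*+\delta)$ is exponentially small in $d$ for each $\delta>0$. In case (a), so is $\pi(u\le u_*-\delta)$. These are the stated bounds on $R$.

*Step 5: the rate in (a).* Lemma 3.3(c) with $\ell=u_*/2$ gives
$$|\Lambda-\ln(1-c_\beta)|\le C\tau^2+Ce^{-cd}=O(c_\beta/d).$$

*Step 6: the rate in (b).* We have $u<1$ almost everywhere under $\pi$, and
$$Q=1-\frac{2e^\top V}{\sqrt{u(1-u)}}+\frac{|V|^2}{u(1-u)}.$$
Put $k=\mathbb E|V|^2/(u(1-u))$, so that $k\ge a^2h/(5u)$. By (12) and (14),
$$\mathbb EQ=1-2c_mr+k\ge(1-Ch)(1+k),\qquad\operatorname{Var}Q\le C(k+k^2)/d.$$
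Lemma 3.1(c) and the inequality $k/(1+k)\le\ln(1+k)$ give $\mathbb E\ln Q\ge\frac12\ln(1+k)-Ch$. Since $\pi(u\le\delta)\to1$, equation (7) yields
$$\liminf\Lambda/h\ge\frac{a^2}{10\delta}-C,$$
with $C$ independent of $\delta$. Let $\delta\to0$. □

The potential $-\Phi_1$ explains the gap between Theorem 4.3 and condition (2). It always has a well at $u=0$, which corresponds to very large ratios. The strict form of (2) says that it also has a well at $R_{\rm small}$. Convergence requires this second well to be the deeper one. Even when it is not, it holds the process for a long time.

**Proposition 4.4.** *Suppose $a^2<2a\lambda_--b$ and $R_0\le\rho_0d$, with a fixed $\rho_0<1/\rho(\lambda_-)$. There are $c,C>0$ with the following property. For each $\delta>0$, with probability tending to one, every step $t\le e^{cd}$ has $D>0$, $R_t\le Cd$ and*
$$\big|\ln(\beta_t/\beta_0)-t\ln(1-c_\beta)\big|\le\delta(1+tc_\beta).$$

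*Proof.* Choose $0<v_1<v_2<1/(1+\rho_0)$ with $B(\cdot,\lambda_-)>0$ on $[v_1,v_2]$. Then choose $\varepsilon>0$ so that $B-\varepsilon S/2>0$ there for all $r\in[\lambda_-,\lambda_+]$.

Apply (15) with $\chi=-\varepsilon$ and $\psi=\varepsilon(v_2-u)$. The drift of $e^{d\psi}$ is nonpositive on $[v_1,v_2]$, and it is at most $Cdh\le1$ on $[v_2,1]$. By optional stopping, $u$ falls below $v_1$ by time $t$ with probability at most $(1+t)e^{-\varepsilon(v_2-v_1)d}$.

Before that time, each step has $D>0$ except with probability $e^{-d}$, by the bound on $|X-u|$ on $\mathcal G$. By Lemma 3.1(c), the increments of $\ln\beta_t$ have conditional mean $\ln(1-c_\beta)+O(\tau^2)$ and conditional variance $O(\tau^2)$. Their accumulated bias is $O(tc_\beta/d)$.

Let $M_t$ be the stopped martingale part. The Hájek–Rényi–Chow maximal inequality gives
$$\Pr\Big(\sup_t\frac{|M_t|}{1+tc_\beta}>\frac\delta2\Big)\le\frac4{\delta^2}\sum_{t\ge1}\frac{C\tau^2}{(1+tc_\beta)^2}=O(1/d).$$
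A union bound with small $c$ completes the proof. □

## 5 NUMERICAL EXAMPLES

We evaluate the criteria for two settings on the sphere function.

### 5.1 Equal Learning Rates

For $a=b$, condition (2) reads $a\le1$. When $n\ll d$, Theorem 4.3 places the threshold for convergence at
$$a=\kappa(1/2)=\max_{0<x<1}\frac{4(x-\ln(1+x))}{\operatorname{artanh}x}\approx0.783.$$
In particular, the fastest setting allowed by (2), namely $a=b=1$, diverges almost surely in high dimension.

### 5.2 The Setting Simulated in [18]

For $d>2$, Jensen's inequality gives $\mathbb E\ln|\bar\xi|^2\ge-\ln\mathbb E|\bar\xi|^{-2}=\ln((d-2)/n)$. It also gives $\mathbb E\ln|\bar w|\le\frac12\ln(2/(nd))$. Hence
$$e^\gamma\ge\frac{c_m^2}{2c_\beta}\cdot\frac{d-2}n\sqrt{\frac{nd}2}.$$

The convergent runs in [18] use $d=n=10$, $c_m=0.1$ and $c_\beta=0.01$, which satisfy (2). For these values, $e^\gamma\ge2\sqrt2>1$. By Theorem 3.2(a), the algorithm diverges almost surely from every initial state. The decrease reported there over 100 iterations is thus a transient. This does not contradict Theorem 4.1 of [18], which concerns a single step.

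## 6 FURTHER DISCUSSION

The long-run behavior depends on how a negative variance is repaired, and the absolute value in (4) is more than a technical convenience. By Theorem 3.2(c), rejecting a negative variance update, or replacing it by a fraction of the old variance, causes divergence for all learning rates. The conclusion of Proposition 4.4 does not depend on the repair, because no repair occurs on the event it describes.

Several cases remain open. We do not treat the boundaries $\gamma=0$ and $\mathcal M(1)=0$. In the windows $n\asymp d$ and $n\asymp d^3$, Theorem 3.2 applies, but we do not determine the sign of $\Lambda$. For non-spherical Hessians, the two conditions of Theorem 4.3 leave a gap. Theorem 3.2 holds for all parameter values, whereas the convergence theorems are asymptotic and we have not computed their constants. All the results concern the utility $-f$.

## 7 CONCLUSION

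We have replaced the one-step condition of [18] by almost sure convergence and divergence theorems for the same algorithm. On the sphere function with $n\ll d$, the sharp condition multiplies the right side of (2) by the explicit factor $\kappa(b^2/(2a^2))$. Below this threshold, the predicted rate and stable ratio are asymptotically exact. Under the same scaling, intermediate sample sizes cause divergence, and convergence returns for $n\gg d^3$. A natural next problem is the exact threshold for a general Hessian spectrum.
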